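# Learning from Small Differences: What Is the Minimax Regret of Cooperative Reinforcement Learning under Slight, Smooth Reward Heterogeneity?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $T$ agents who take turns in one unknown episodic Markov decision process with $S$ states, $A$ actions and horizon $H$. Each reward is a common unknown term plus a preference that the agent knows in advance. With identical agents the minimax regret has order $\sqrt{H^3SAT}$. We assume instead that preference vectors are i.i.d., that each coordinate has conditional hazard rate at most $1/\sigma$, and that preferences rarely exceed $1$ in magnitude. We give an efficient algorithm with regret
$$O\Big(\frac{H^3SA}{\sigma}\log T+H^3SAL\,(H+\log T)\Big),\qquad L=\Theta\big(S+\log(HSAT)\big),$$
with no gap, reachability or coverage assumption on the environment. We also prove a lower bound. For $H,S\ge4$, $A\ge2$, $\sigma\le 1/(HL)$ and $T\ge(H^3SA/\sigma^2)^2$, the two bounds show that the minimax regret is $\Theta(H^3SA\log T/\sigma)$, up to universal constants. The algorithm posts a bonus inversely proportional to a count. It needs $\sigma$, but neither the preference distribution nor any report of preferences. Bounded preference densities alone do not suffice, since they allow regret $\Omega(T^{1/4})$.

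## 1 INTRODUCTION

When agents share an unknown environment but want different things from it, one agent's exploitation can serve as another's exploration. Wang et al. [2023] formalized this for multi-armed bandits. In their model a reward is the sum of an unknown arm-specific term and an agent-specific term whose mean is privately known. They showed that an arm which is optimal for some agent adds only a constant to the regret, and they called this effect *free exploration*.

Their result concerns a fixed instance. The constant grows with the inverse square of the smallest gap, so it gives no control over the hardest instances at a given horizon. Their model also has no state. In reinforcement learning (RL), an action can be tried only after it has been reached, and estimation errors accumulate along trajectories.

This paper asks how much a given amount of heterogeneity is worth in the *worst* environment, when the dynamics are unknown too. We keep the additive reward structure of Wang et al. and place it in an episodic Markov decision process (MDP). Each episode is played by a new agent from a population whose preferences are dispersed at scale $\sigma$.

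For small $\sigma$ and long enough horizons, we determine the answer up to universal constants. The square-root regret of tabular RL becomes $H^3SA\log T/\sigma$. This holds although preferences of size $\sigma$ are far too weak to send agents through the whole MDP. An action may appeal to an exponentially small fraction of the population, and that fraction does not enter the bound.

### 1.1 CONTRIBUTIONS

**Modeling.** Section 2 measures heterogeneity by a hazard-rate condition. It allows correlated preferences and arbitrary mixtures of agent types.

**Algorithm design.** Section 3 presents `Ledger`. Agents plan with their own preferences, a public model and a public bonus of order $1/n$, where $n$ is a periodically halved visit count. For large $n$ this bonus is much smaller than the estimation error, so the algorithm is not optimistic.

**Regret analysis.** Section 4 gives a finite-time lower bound and a finite-time upper bound. They match up to constants in the range stated in the abstract (Corollary 4.3). We also show that the hazard-rate condition cannot be weakened to a bounded density (Proposition 4.4).

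### 1.2 TECHNICAL COMPARISON TO THE PRIOR WORK

Table 1: Worst-case regret over $T$ episodes in tabular RL.

| Population | Regret |
|---|---|
| Identical agents, large $T$ [Domingues et al., 2021, Zamir et al., 2026] | $\Theta(\sqrt{H^3SAT})$ |
| Adversarial preferences [Wu et al., 2021] | $\sqrt T$ growth, up to logarithms |
| $\sigma$-heterogeneous, in the range of Corollary 4.3(a) (this paper) | $\Theta(H^3SA\log T/\sigma)$ |

**Heterogeneous bandits.** Baek and Farias [2021] and Wang et al. [2023] prove instance-dependent bounds for finitely many groups or agents. Blanchard and Goyal [2025] study the largest regret of any group. Schmit and Riquelme [2018] obtain logarithmic regret for myopic users with random additive preferences, which is the bandit model closest to ours. Diversity also helps in linear contextual bandits [Goldenshluger and Zeevi, 2013, Kannan et al., 2018]. None of these models has unknown dynamics. Our population is a continuum, so our theorems do not contain those for finitely many persistent agents.

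**Tabular RL.** Table 1 lists the known worst-case rates. Logarithmic bounds such as those of Simchowitz and Jamieson [2019] depend on inverse gaps, and in our populations the gaps can be arbitrarily close to zero.

**Regularized RL.** Polylogarithmic regret is known for KL-regularized objectives [Zhao et al., 2025], with near-optimal bounds for bandits [Ji et al., 2026]. Liu [2026] finds the regularized sample complexity, up to logarithms, when every state-action pair can be sampled directly. Entropy regularization corresponds to Gumbel shocks revealed on arrival at a state [Rust, 1987], and this gives a softmax Bellman equation. Our agents know their entire preference vector in advance, its law is unknown, and the regret is unregularized. No softmax structure is available.

**Borrowed ideas.** Hazard rates were used to analyze perturbed bandit algorithms by Abernethy et al. [2015]. Bonuses of order $1/n$ appear in Kolter and Ng [2009], and cumulant-based bonuses in O'Donoghue [2021]. We treat barely visited actions as R-max does [Brafman and Tennenholtz, 2002]. Our induction over epochs is inspired by Simchi-Levi and Xu [2022], and Lemma A.3 uses the total-variance argument of Azar et al. [2017]. The lower bound combines an MDP like that of Domingues et al. [2021] with the van Trees method of Goldenshluger and Zeevi [2013].

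The new ingredients are a Jensen inequality that converts estimation noise into a bonus with no loss in dimension, and a sampling scheme that makes it usable online.

## 2 MODEL AND NOTATIONS

### 2.1 COOPERATIVE RL WITH HETEROGENEOUS REWARDS

An *arm* is a triple $k=(h,s,a)$ of a step, a state and an action. We write $h(k)$ for its step, $\mathcal K$ for the set of arms, and $K=HSA$. Pulling $k$ returns an *outcome* $(X,s')$, where $X\in[0,1]$ is the arm-specific reward and $s'$ is the next state. Outcomes are independent across pulls, and their unknown law depends only on $k$. Let $\mu(k)$ be the mean of $X$ and $P_k$ the law of $s'$. Every episode starts at a fixed state $s_1$ and lasts $H$ steps.

Agents $t=1,\dots,T$, with $T\ge2$, play one episode each. Before her episode, agent $t$ observes her preference vector $\nu_t\in\mathbb R^{\mathcal K}$. A pull of $k$ earns her $X+\nu_t(k)$. The vectors $\nu_t$ are i.i.d., integrable and independent of the outcomes. Agents share the arms they pull and the outcomes they see.

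**Definition 2.1** ($\sigma$-heterogeneity)**.** The population is *$\sigma$-heterogeneous* if, for every arm $k$, almost surely,
$$\mathbb P\big(\nu(k)>u+x\mid \nu_{-k}\big)\ \ge\ e^{-x/\sigma}\,\mathbb P\big(\nu(k)>u\mid\nu_{-k}\big)\quad\text{for all }u\in\mathbb R,\ x\ge0. \tag{1}$$
Here $\nu_{-k}$ denotes the other coordinates of $\nu$.

Independent exponential, Laplace, logistic or Gumbel coordinates of scale $\sigma$ satisfy (1). The property survives the addition of any independent integrable vector, such as an agent's type. We measure unusually large preferences by
$$\tau:=\mathbb E\big[\|\nu\|_\infty\mathbf 1\{\|\nu\|_\infty>1\}\big].$$
For independent exponential coordinates of mean $\sigma\le1$, we have $\tau\le2Ke^{-1/\sigma}$.

### 2.2 PERFORMANCE METRICS

Let $\Pi$ be the set of deterministic Markov policies, and let $w^\pi(k)$ be the probability that $\pi$ pulls $k$. Let $V_h^\pi(s;\nu)$ and $V^*_h(s;\nu)$ be the value functions for mean rewards $\mu+\nu$, with $V_{H+1}=0$. We drop $h$ and $s$ when $(h,s)=(1,s_1)$. Then
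$$V^\pi(\nu)=\langle w^\pi,\mu+\nu\rangle,\qquad \Delta_\nu(\pi):=V^*(\nu)-V^\pi(\nu)\ge0 .$$
The *aggregate regret* compares each agent with her own optimum:
$$R_T:=\sum_{t=1}^T\mathbb E\big[V^*(\nu_t)-\text{total reward of agent }t\big].$$
The *minimax regret* $R_T^*(\sigma)$ is the infimum over algorithms of the supremum of $R_T$. The supremum ranges over all MDPs of the given size and all $\sigma$-heterogeneous populations with $\tau\le1/T$.

### 2.3 APPLICATION SCENARIOS

In routing, link delays and forwarding failures are common and unknown, while each session knows its own charges for using links. In multi-stage treatment, the response to therapy is unknown, while each patient knows how burdensome she finds each option. Both are sequential versions of applications proposed by Wang et al. [2023].

### 2.4 NOTATIONS RELATED TO FREE EXPLORATION

**Definition 2.2** (Value of a bonus)**.** For $x\in\mathbb R^{\mathcal K}$, let
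$$\psi_\nu(x):=\max_{\pi\in\Pi}\big\{\langle w^\pi,x\rangle-\Delta_\nu(\pi)\big\},\qquad \Psi(x):=\mathbb E_\nu\,\psi_\nu(x).$$
If $x$ depends on $\nu$, then $\Psi(x)$ means $\mathbb E_\nu\psi_\nu(x(\cdot\,;\nu))$.

Thus $\Psi(x)$ is the average gain to fully informed agents who are offered the bonus $x$. It is nondecreasing, and $\Psi(0)=0$. Its $k$-th partial derivative is the probability that such an agent pulls $k$. Under (1), lowering the reward of $k$ by $u$ reduces this probability by a factor of at most $e^{u/\sigma}$. This property plays the role of the set of free arms in Wang et al. [2023].

Throughout, $c$ and $C$ are positive universal constants that may change between appearances, and
$$B:=3H,\qquad L:=\lceil4(S+\log(KT))\rceil,\qquad T_\sigma:=H^3SA/\sigma^2 .$$

## 3 THE LEDGER ALGORITHM

**High-level idea.** An estimate from $n$ samples has error of order $n^{-1/2}$. To a heterogeneous population, however, independent mean-zero errors of this size are worth no more than a sure bonus of order $1/(\sigma n)$. A bonus of that order therefore suffices, and its total cost is a harmonic sum.

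**Keeping errors independent.** In an MDP, the number of visits to an arm reveals the outcomes of earlier arms. We therefore group the agents into *rounds* of two who face the same public information. The *scout* determines the counts, and the *recorder* supplies samples. Each recorded sample is read at most once.

**Parameters.** Set $\rho=B$ in general, or $\rho=1$ if the transitions are known to be deterministic. Let
$$\kappa=128B,\qquad n_0=2^{13}HL,\qquad m=n_0+\Big\lceil\frac{32\rho^2}{\kappa\sigma}\Big\rceil,\qquad\beta=\kappa m .$$

**Planning.** An arm is *unknown* until scouts have pulled it $n_0$ times. Every other arm has an estimate $(\hat\mu(k),\hat P_k)$. Given a bonus vector $b$, an agent with preferences $\nu$ plans in the following MDP:

- A known arm $k$ pays $\hat\mu(k)+\nu(k)+b(k)$ and moves according to $\hat P_k$.
- An unknown arm pays $2H\kappa$ and ends the episode.

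Let $O_\nu(\pi)$ be the value of $\pi$ in this MDP. The agent finds a maximizer in $\Pi$ by backward induction, with a fixed tie-breaking rule, and follows it for all $H$ steps.

> **Algorithm 1: `Ledger`**
>
> Initialize $U(k)\leftarrow m$ for all $k$. In each round $i=1,2,\dots$:
>
> 1. If $i$ is a power of two, *refresh* every arm with $U(k)\ge4m$. Set $n=\lfloor U(k)/4\rfloor$, read its $n$ oldest unread records, and replace its estimate by their empirical mean reward and next-state distribution. Then set $U(k)\leftarrow U(k)-2n$. If fewer than $n$ unread records exist (a *shortage*), keep the old estimate.
> 2. Publish the estimates and the bonus $b_i(k)=\beta/U(k)$.
> 3. The next two agents, a scout and a recorder, each plan and play.
> 4. For each arm $k$ pulled by the scout, increase $U(k)$ by one. If this was the scouts' $n_0$-th pull of $k$, form its first estimate from those $n_0$ outcomes.
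> 5. Store the recorder's outcomes as unread records.

We always have $U(k)\ge m$, so $b_i\le\kappa$. Every estimate uses at least $n_0$ samples.

## 4 THEORETICAL RESULTS

We begin with the lower bound. It holds even for a central planner who knows the population law and sees all preferences. Complete proofs are in Appendix A.

**Theorem 4.1** (Regret lower bound)**.** *Let $A\ge2$ and $\sigma\le1/2$. Let the coordinates of $\nu$ be independent exponentials of mean $\sigma$.*

*(a) If $H,S\ge4$, then every algorithm satisfies, on some MDP,*
$$R_T\ge c\,\frac{H^3SA}{\sigma}\log\Big(1+\frac T{T_\sigma}\Big).$$

*(b) If $S=1$, then every algorithm satisfies $R_T\ge c\,(K/\sigma)\log(1+\sigma^2T/A)$ on some MDP.*

**Theorem 4.2** (Regret upper bound for `Ledger`)**.** *For every MDP and every $\sigma$-heterogeneous population, Algorithm 1 with $\rho=3H$ satisfies*
$$R_T\le C\Big(\frac{K\rho^2}{\sigma}\log T+KH^2L\,(H+\log T)+H^2T\tau\Big). \tag{2}$$
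*If the transitions are deterministic, the same holds with $\rho=1$.*

**Corollary 4.3** (Minimax regret)**.** *Let $H,S\ge4$ and $A\ge2$.*

*(a) If $\sigma\le1/(HL)$ and $T\ge T_\sigma^2$, then*
$$c\,\frac{H^3SA}{\sigma}\log T\ \le\ R^*_T(\sigma)\ \le\ C\,\frac{H^3SA}{\sigma}\log T .$$

*(b) If $\sigma\le1/(HL)$ and $T\ge T_\sigma$, then the same upper bound holds, and $R_T^*(\sigma)\ge cH^3SA/\sigma$.*

*(c) If $H^3SAL^2\le T\le T_\sigma$, then $R_T^*(\sigma)\ge c\sqrt{H^3SAT}$.*

For fixed $H,S,A$ and small $\sigma$, part (a) covers horizons from polynomial to exponential in $1/\sigma$. Parts (b) and (c) show that slight heterogeneity starts to improve the minimax regret at about $T_\sigma$ episodes, up to logarithmic factors.

**Proof sketch and technical challenges.** The upper bound has three steps.

1. We linearize the error of the estimated model, uniformly over policies (Lemmas A.2 and A.3). The remainders are a fraction of the policy's regret, a fraction of its bonus, and terms of order $1/n$. Uniformity matters because the bonuses depend on the estimates.
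2. We convert the linear error into a bonus (Lemma A.1). By (1), $\Psi$ is concave in $e^{x(k)/\sigma}$ for each $k$ separately. Jensen's inequality then applies one arm at a time, with no union bound and no extra factor of $H$.
3. We show that in each round the value $\Psi$ of the current bonus is at most half the value of the previous epoch's bonus, plus the order of the bonus collected. Epochs double in length, so these inequalities telescope.

One might suspect that the improvement comes only from near-ties being rare. The next result shows that the upper tail of the preferences, which produces free exploration, matters as well.

**Proposition 4.4** (Bounded densities are not enough)**.** *Let $H=S=1$ and $A=2$. Let $\nu(1),\nu(2)$ be independent and uniform on $[0,1/4]$. Every algorithm has $R_T\ge cT^{1/4}$ on some instance.*

**Remark 4.5** (Routing and bandits)**.** With deterministic transitions, the first term of (2) is $K\log T/\sigma$. It counts the edges and has no further factor for the path length. For $K$-armed bandits with $K\ge2$, Theorems 4.1(b) and 4.2 give $R^*_T(\sigma)=\Theta(K\log T/\sigma)$ whenever $\sigma\le1/L$ and $T\ge(K/\sigma^2)^2$.

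**Remark 4.6** (Gaussian preferences)**.** Wang et al. [2023] use Gaussian agent-specific rewards. Suppose that agents see these before acting, so $\nu=\bar\nu+\sigma_2g$. Here $g$ is a standard Gaussian vector and $\bar\nu$ is an independent type with $\|\bar\nu\|_\infty\le1/2$. Put $q=2\sqrt{\log(KT)}$ and assume $\sigma_2q\le1/2$.

The normal hazard rate is at most $2q$ below $q$. Replacing it by $2q$ above $q$ gives a population that is $\sigma_2/(2q)$-heterogeneous. The two populations can be coupled to agree for all $T$ agents with probability at least $1-1/T$, and both have $\tau=O(1/T)$. Since $\Delta_\nu\le3H\max(1,\|\nu\|_\infty)$, their regrets differ by $O(H)$. Hence (2) holds for the Gaussian population with $\sigma=\sigma_2/(2q)$.

## 5 CONCLUSION

Under a hazard-rate condition and a mild size condition on preferences, slight heterogeneity changes the minimax regret of tabular RL from $\sqrt{H^3SAT}$ to $H^3SA\log T/\sigma$, in the range of Corollary 4.3(a). Three questions remain. For larger $\sigma$, the second term of (2) can dominate, and we do not know whether it is necessary. We also do not know whether the same rate is attainable without knowing $\sigma$. Finally, it would be useful to interpolate between our continuum of agents and a finite group of persistent ones.

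## A PROOFS

### A.1 PROOF OF THEOREM 4.1

**Curvature.** Let $\nu_1,\dots,\nu_A$ be independent exponentials of mean $\sigma$, and put $M(x)=\mathbb E\max_a(\nu_a+x_a)$. Fix $x\in[-\sigma,\sigma]^A$ and an action $a$. Let $Y=\max_{a'\ne a}(\nu_{a'}+x_{a'})$ and $Y_0=\max_{a'\ne a}\nu_{a'}$. Then $|Y-x_a-Y_0|\le2\sigma$, so
$$\partial_a^2M(x)=\frac1\sigma\mathbb E\big[e^{-(Y-x_a)/\sigma};\,Y>x_a\big]\ge\frac{e^{-2}}\sigma\mathbb E\big[e^{-Y_0/\sigma};\,Y_0>2\sigma\big].$$
The variable $e^{-Y_0/\sigma}$ is the minimum of $A-1$ uniform variables. It has mean $1/A$ and a nonincreasing density $p$. Hence the last expectation is
$$\int_0^{e^{-2}}u\,p(u)\,du=e^{-4}\int_0^1u\,p(e^{-2}u)\,du\ge \frac{e^{-4}}A.$$
Now let $x$ be random, with independent coordinates in $[-\sigma,\sigma]$. Replacing the coordinates by their means one at a time gives
$$\mathbb EM(x)-M(\mathbb Ex)\ge\frac{e^{-6}}{2A\sigma}\sum_a\operatorname{Var}(x_a). \tag{3}$$

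**Posterior variance.** In both constructions below, each unknown parameter $\theta_k$ is observed only through one Bernoulli$(1/2+\theta_k)$ variable per pull of $k$. Give the $\theta_k$ independent priors with density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$, where $\delta\le1/4$. The likelihood factorizes over $k$, so the posterior is always a product measure.

Let $\bar\theta_k$, $v_k(t)$ and $n_k(t)$ be the posterior mean, posterior variance and number of pulls before episode $t$. Let $\ell_k$ be the derivative in $\theta_k$ of the joint log-density of $\theta$ and this history. Integration by parts gives $\mathbb E[(\bar\theta_k-\theta_k)\ell_k]=1$.

Given $\theta$, the variable $\ell_k$ is the prior score plus a martingale. The prior score has second moment $\pi^2/\delta^2$, and each pull adds variance $(1/4-\theta_k^2)^{-1}\le6$. Cauchy–Schwarz yields the van Trees inequality
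$$\mathbb Ev_k(t)\ge\big(\pi^2/\delta^2+6\,\mathbb En_k(t)\big)^{-1}. \tag{4}$$

**Part (a).** Use a waiting state $s_1$, absorbing states *good* and *bad*, and $S-3$ decision states. Whatever her actions, the agent waits and then enters a decision state $s$ at step $h$. The pair $(h,s)$ is uniform over all decision states and all $2\le h\le\lfloor H/2\rfloor$.

The decision arm $k=(h,s,a)$ leads to *good* with probability $1/2+\theta_k$, and otherwise to *bad*. The arm-specific reward is $1$ at *good* and $0$ elsewhere. The number $d$ of decision arms satisfies $K/20\le d\le K$. Take $\delta=\sigma/(2H)$.

Let $D=V^*_{h+1}(\text{good};\nu)-V^*_{h+1}(\text{bad};\nu)$. Then
$$D=H-h+\sum_{g>h}\Big(\max_a\nu(g,\text{good},a)-\max_a\nu(g,\text{bad},a)\Big).$$
Each maximum has variance $\sigma^2\sum_{l\le A}l^{-2}\le2\sigma^2$. The sum is therefore symmetric with variance at most $H$. By Chebyshev's inequality it lies in $[0,H]$ with probability at least $1/4$. In that case $H/2\le D\le2H$, and so $|D\theta_k|\le\sigma$. Note that $D$ is independent of $\theta$, of the past, and of the preferences at decision arms.

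The regret of an episode is the expected sum of its action gaps, all of which are nonnegative. We keep only the gap at the decision step. Given the past, $(h,s)$ and $\nu_t$, its expectation is at least
$$\mathbb E_\theta\max_a\big(\nu_t(h,s,a)+D\theta_{(h,s,a)}\big)-\max_a\big(\nu_t(h,s,a)+D\bar\theta_{(h,s,a)}\big)\ \ge0,$$
where $\mathbb E_\theta$ is the posterior expectation. Average over the preferences at $(h,s)$ and apply (3) on the event $H/2\le D\le2H$. Then use (4), convexity, and $\sum_kn_k(t)=t-1$. The Bayes regret of episode $t$ is at least
$$\frac{cH^2}{\sigma d}\sum_k\mathbb Ev_k(t)\ \ge\ \frac{c\,dH^2/\sigma}{dH^2/\sigma^2+t-1}.$$
Summing over $t$ proves (a), because some instance is at least as hard as the prior average.

**Part (b).** Give every arm a Bernoulli$(1/2+\theta_k)$ reward, with $\delta=\sigma/2$. Apply (3) and (4) at each of the $H$ steps. Episode $t$ has Bayes regret at least $c(HA/\sigma)/(A/\sigma^2+t-1)$. Summing over $t$ proves (b). ∎

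### A.2 THREE LEMMAS

**Lemma A.1** (Noise is worth a small bonus)**.** *Assume (1). Let $(Y_k)_{k\in\mathcal K}$ be independent of each other and of $\nu$. Let $\xi(k;\nu)$ be a bounded function of $Y_k$ and of the coordinates $\nu(k')$ with $h(k')>h(k)$. Suppose that*
$$\sigma\log\mathbb E_Ye^{\xi(k;\nu)/\sigma}\le\gamma(k)\qquad\text{for all }k\text{ and }\nu.$$
*Then $\mathbb E_Y\Psi(x+\xi)\le\Psi(x+\gamma)$ for every fixed $x\in\mathbb R^{\mathcal K}$.*

*Proof.* We have $\psi_\nu(x)=\max_\pi\langle w^\pi,\mu+\nu+x\rangle-V^*(\nu)$, and the last term does not involve $x$. We replace $\xi(k;\nu)$ by $\gamma(k)$ one arm at a time, in order of increasing step. It suffices to show that no replacement decreases the expected maximum.

When $k$ is treated, every remaining noise term belongs to an arm of step at least $h(k)$. So none of them depends on $\nu(k)$. Condition on $\nu_{-k}$ and on all $Y_{k'}$ with $k'\ne k$. Then $\nu(k)$ and $\xi(k;\nu)$ are independent. The maximum equals $g(\nu(k)+\xi(k;\nu))$, where $g$ is a maximum of finitely many affine functions with nonnegative slopes.

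Let $\bar g(u)$ be the conditional expectation of $g(\nu(k)+u)$. Condition (1) excludes atoms. Hence, for some $c_l\ge0$ and breakpoints $t_l$,
$$\bar g'(u)=c_0+\sum_{l\ge1}c_l\,\mathbb P\big(\nu(k)>t_l-u\mid\nu_{-k}\big).$$
By (1), $e^{-u/\sigma}\bar g'(u)$ is nonincreasing. Therefore $r\mapsto\bar g(\sigma\log r)$ is concave and nondecreasing. Jensen's inequality gives
$$\mathbb E_{Y_k}\bar g(\xi(k;\nu))\le\bar g\big(\sigma\log\mathbb E_{Y_k}e^{\xi(k;\nu)/\sigma}\big)\le\bar g(\gamma(k)).\qquad∎$$

For the next two lemmas, fix any model $(\hat\mu,\hat P)$ with $\hat\mu\in[0,1]^{\mathcal K}$. Hats denote values in that model. Let $\bar V_h$ be $V_h^*$ clipped to $[-(H-1),2(H-1)]$, and define
$$\xi(k;\nu)=\hat\mu(k)-\mu(k)+(\hat P_k-P_k)\bar V_{h(k)+1}(\cdot\,;\nu), \tag{5}$$
$$\varepsilon(k)=\max\Big\{(\hat\mu(k)-\mu(k))^2,\ \sum_{s}\Big(\sqrt{\hat P_k(s)}-\sqrt{P_k(s)}\Big)^2\Big\}.$$
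We always have $|\xi|\le B$. The clipping in (5) has no effect when $\|\nu\|_\infty\le1$.

By Cauchy–Schwarz, the total variation distance between $\hat P_k$ and $P_k$ is at most $\sqrt{\varepsilon(k)}$. The identity $\hat p-p=(\sqrt{\hat p}-\sqrt p)^2+2\sqrt p(\sqrt{\hat p}-\sqrt p)$ also gives, for every function $f$,
$$|(\hat P_k-P_k)f|\le\varepsilon(k)\|f\|_\infty+2\sqrt{\varepsilon(k)\,P_kf^2}. \tag{6}$$
Below, $\mathbb E^\pi$ refers to a trajectory of $\pi$ in the true MDP, with states $s_h$ and arms $k_h$.

**Lemma A.2** (Uniform linearization)**.** *If $\|\nu\|_\infty\le1$, then for every $\pi\in\Pi$,*
$$\big|\hat V^\pi(\nu)-V^\pi(\nu)-\langle w^\pi,\xi\rangle\big|\le\tfrac14\Delta_\nu(\pi)+10HB\langle w^\pi,\varepsilon\rangle .$$

*Proof.* Write $E=\langle w^\pi,\varepsilon\rangle$ and $\Delta=\Delta_\nu(\pi)$. Mean rewards lie in $[-1,2]$. So all values from step $2$ onward lie in one interval of length $B-3$.

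Let $u(k)=\hat\mu(k)-\mu(k)+(\hat P_k-P_k)\hat V^\pi_{h(k)+1}$. Then $|u(k)|\le B\sqrt{\varepsilon(k)}$. Subtracting the two Bellman equations gives
$$\hat V_h^\pi(s)-V^\pi_h(s)=\mathbb E^\pi\Big[\sum_{g\ge h}u(k_g)\ \Big|\ s_h=s\Big]. \tag{7}$$
By Jensen and Cauchy–Schwarz, $\mathbb E^\pi[(\hat V_h^\pi-V_h^\pi)(s_h)^2]\le HB^2E$.

Next, $\mathbb E^\pi[(V_h^*-V_h^\pi)(s_h)]$ is the expected sum of the action gaps from step $h$ onward, so it is at most $\Delta$. Also $0\le V_h^*-V_h^\pi\le B$. The function $f_h=\hat V^\pi_h-V_h^*$ therefore satisfies
$$\mathbb E^\pi f_h(s_h)^2\le2HB^2E+2B\Delta .$$

By (7) with $h=1$, the quantity to be bounded is $|\sum_kw^\pi(k)(\hat P_k-P_k)f_{h(k)+1}|$. Apply (6) together with $2\sqrt{xy}\le8HBx+y/(8HB)$. The quantity is at most
$$BE+8HBE+\frac{H(2HB^2E+2B\Delta)}{8HB}\le10HBE+\frac\Delta4.\qquad∎$$

**Lemma A.3** (Transfer of bonuses)**.** *Fix $\pi\in\Pi$, a vector $y\ge0$ and a set of arms $\mathcal Z$. Sum $y$ along a trajectory up to and including the first pull in $\mathcal Z$, or to the end if there is none. Suppose this sum is always at most $G$, from every starting step and state. Then its expectations $W$ and $\hat W$ in the two models satisfy*
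$$|\hat W-W|\le\tfrac12W+11G\langle w^\pi,\varepsilon\rangle .$$

*Proof.* In both models, redirect the arms of $\mathcal Z$ to a new absorbing state with zero reward. This increases neither $w^\pi$ nor $\varepsilon$ on $\mathcal K$. We work in these modified models and keep $E=\langle w^\pi,\varepsilon\rangle$ at its original value.

Let $\hat W_h\in[0,G]$ be the estimated value function for the reward $y$. Put $Y=\mathbb E^\pi\sum_h|(\hat P_{k_h}-P_{k_h})\hat W_{h+1}|$. As in (7), $|\hat W-W|\le Y$.

Apply (6) to $\hat W_{h+1}-P_k\hat W_{h+1}$ and then use Cauchy–Schwarz. This gives $Y\le GE+2\sqrt{E\Gamma}$, where
$$\begin{aligned}\Gamma&=\mathbb E^\pi\sum_h\big[\hat W_{h+1}(s_{h+1})^2-(P_{k_h}\hat W_{h+1})^2\big]\\&\le\mathbb E^\pi\sum_h\big[\hat W_{h}(s_{h})^2-(P_{k_h}\hat W_{h+1})^2\big]\ \le\ 2G(W+Y).\end{aligned}$$
The first inequality uses $\hat W_{H+1}=0$. The second uses $\hat W_h(s_h)=y(k_h)+\hat P_{k_h}\hat W_{h+1}$. Hence $Y\le7GE+(W+Y)/3$, and so $Y\le W/2+11GE$. ∎

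### A.3 PROOF OF THEOREM 4.2

Epoch $j$ consists of the rounds $2^j\le i<2^{j+1}$. Extend the run to the end of its last epoch, $J=\lfloor\log_2\lceil T/2\rceil\rfloor$. This can only increase the regret, and there are at most $T$ rounds. In this proof, $\nu_i$ and $\pi_i$ are the preferences and policy of the scout of round $i$. The recorder of that round has the same expected regret.

**Step 1: Removing shortages.** Let $N_i^{\rm s}(k)$ and $N_i^{\rm r}(k)$ count the pulls of $k$ by scouts and by recorders through round $i$. Given the past, the two agents of a round pull $k$ independently and with equal probability. Since $e^{1/3}+e^{-2/3}\le2$, the process $\exp((N^{\rm s}_i-2N_i^{\rm r})/3)$ is a supermartingale. By Ville's inequality, with probability at least $1-Ke^{-m/3}\ge1-1/T$,
$$N_i^{\rm s}(k)-2N^{\rm r}_i(k)<m\qquad\text{for all }i,k .$$
Let $n^{\rm tot}$ be the total number of records requested for $k$ so far. Just after a refresh, $m+N^{\rm s}-2n^{\rm tot}=U(k)\ge2m$. On the event above, $n^{\rm tot}\le(N^{\rm s}-m)/2<N^{\rm r}$, so no shortage occurs.

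Generate the recorders' outcomes from one infinite i.i.d. tape per arm, independent of the scouts' preferences and outcome tapes. Define an *ideal process* with scouts only, in which a refresh reads the next $n$ entries directly from the recorder tape. It agrees with the real process until the first shortage.

Each $\nu_i$ is independent of the past, and $\Delta_\nu\le3H\max(1,\|\nu\|_\infty)$. Therefore
$$R_T\le2\sum_ir_i+6H(1+\tau),\qquad r_i:=\mathbb E\,\Delta_{\nu_i}(\pi_i)\ \text{ in the ideal process}. \tag{8}$$
We work in the ideal process from now on.

**Step 2: Fresh noise.** Let $\bar b_j=\beta/U$ be computed just before the refresh that opens epoch $j$. Define $\bar b_{J+1}$ in the same way at the end of the run. After the refresh, counts only increase within an epoch. So
$$b_i\ge\bar b_{j+1}\qquad\text{for every round $i$ of epoch }j. \tag{9}$$

Let $F_j$ be the set of arms refreshed at the start of epoch $j$. These arms are already known, and their new estimates stay fixed during the epoch. Let $\xi_j$ equal (5) on $F_j$ and zero elsewhere.

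Condition on the history before the refresh. This fixes $\bar b_j$, $F_j$ and the sample sizes $n\ge U(k)/8$, while the entries about to be read are independent. For $k\in F_j$ and fixed $\nu$, the variable $\xi_j(k;\nu)$ is a centered average of $n$ independent copies of $X+\bar V_{h(k)+1}(s';\nu)$. These lie in an interval of length $\rho$ and involve only preferences at later steps. Hoeffding's lemma and $\beta\ge32\rho^2/\sigma$ give
$$\sigma\log\mathbb Ee^{\pm2\xi_j(k;\nu)/\sigma}\le\frac{\rho^2}{2\sigma n}\le\frac{4\rho^2}{\sigma U(k)}\le\frac{\bar b_j(k)}8 .$$
Lemma A.1 now yields
$$\mathbb E\,\Psi\big(\bar b_j/8\pm2\xi_j\big)\le\phi_j,\qquad\phi_j:=\mathbb E\,\Psi(\bar b_j/4). \tag{10}$$

**Step 3: The other errors.** Agrawal [2020] proves the following for the empirical distribution $\hat P$ of $n$ independent samples from a law $P$ on $S$ points:
$$\mathbb Ee^{\lambda\,\mathrm{KL}(\hat P\|P)}\le(1-\lambda/n)^{-(S-1)},\qquad0\le\lambda<n .$$
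The Hellinger sum in $\varepsilon$ is at most this divergence. Take $\lambda=n/2$ and use Hoeffding's inequality for $\hat\mu$. An estimate from $n$ samples then satisfies
$$\mathbb P\big(\varepsilon(k)>L/n\big)\le2^{S+1}e^{-L/2}\le(KT)^{-2}.$$

Call round $i$ *accurate* if $\varepsilon(k)\le L/n$ for every estimate in force. At most $KT$ estimates are formed, so each round is accurate with probability at least $1-1/T$. For the analysis, complete the estimated model by giving the unknown arms their true laws. Thus $\varepsilon=\xi=0$ on those arms.

We claim that in an accurate round of epoch $j$,
$$|\xi-\xi_j|+34H\kappa\,\varepsilon\ \le\ z_j:=\bar b_j/16\qquad\text{coordinatewise}. \tag{11}$$

- If $k\in F_j$, the first term vanishes and $\varepsilon(k)\le8L\bar b_j(k)/(\kappa m)$. The claim follows from $m\ge2^{13}HL$.
- If $k\notin F_j$, then $\bar b_j(k)>\kappa/4$, so $z_j(k)>\kappa/64$. The first term is at most $B=\kappa/128$. The second is at most $34H\kappa L/n_0\le\kappa/128$.

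**Step 4: One round.** Consider an accurate round $i$ of epoch $j$ in which $\nu=\nu_i$ satisfies $\|\nu\|_\infty\le1$. Let $\mathcal Z_i$ be the set of unknown arms, and put $y_i=b_i+3H\kappa\mathbf 1_{\mathcal Z_i}$.

We compare the planning MDP with the completed model, trajectory by trajectory. From the first unknown arm onward, the completed model pays at most $H(2+\kappa)\le2H\kappa$ with bonuses, and at least $-H$ without them. This gives two bounds on $O_\nu(\pi)-\hat V^\pi(\nu)$:

- It is at least the expected sum of $b_i$ in the completed model.
- It is at most the expected sum of $b_i$ before the first unknown arm, plus $2H\kappa+H$ if such an arm is reached.

Both sums are at most $3H\kappa$ on every trajectory. Applying Lemma A.3 with $\mathcal Z=\emptyset$ and with $\mathcal Z=\mathcal Z_i$ gives
$$\tfrac12\langle w^\pi,b_i\rangle-33H\kappa\langle w^\pi,\varepsilon\rangle\ \le\ O_\nu(\pi)-\hat V^\pi(\nu)\ \le\ \tfrac32\langle w^\pi,y_i\rangle+33H\kappa\langle w^\pi,\varepsilon\rangle .$$
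Combine this with Lemma A.2, the inequality $10B\le\kappa$, and (11). For every $\pi$,
$$\begin{aligned}O_\nu(\pi)-V^*(\nu)&\ge-\tfrac54\Delta_\nu(\pi)+\langle w^\pi,\xi_j+\tfrac12b_i-z_j\rangle,\\O_\nu(\pi)-V^*(\nu)&\le-\tfrac34\Delta_\nu(\pi)+\langle w^\pi,\xi_j+\tfrac32y_i+z_j\rangle .\end{aligned}$$
Since $O_\nu(\pi)\le O_\nu(\pi_i)$, rearranging gives
$$\begin{aligned}\tfrac14\Delta_\nu(\pi_i)+\tfrac12\langle w^\pi,b_i\rangle-\tfrac74\Delta_\nu(\pi)\le{}&\big[\langle w^{\pi_i},z_j+\xi_j\rangle-\tfrac12\Delta_\nu(\pi_i)\big]\\&+\big[\langle w^\pi,z_j-\xi_j\rangle-\tfrac12\Delta_\nu(\pi)\big]+\tfrac32\langle w^{\pi_i},y_i\rangle .\end{aligned}$$
Bound each bracket by its maximum over policies. On the left, replace $7/4$ by $2$ and maximize over $\pi$. This yields
$$\tfrac14\Delta_\nu(\pi_i)+2\psi_\nu\Big(\frac{b_i}4\Big)\le\tfrac12\psi_\nu\Big(\frac{\bar b_j}8+2\xi_j\Big)+\tfrac12\psi_\nu\Big(\frac{\bar b_j}8-2\xi_j\Big)+\tfrac32\langle w^{\pi_i},y_i\rangle. \tag{12}$$

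**Step 5: Telescoping.** In any round and for any $\nu$, the left side of (12) is at most $H\max(1,\|\nu\|_\infty)+H\kappa/2$. The right side is at least $-2HB$. So inaccurate rounds and large preferences cost at most $CH^2(\tau+1/T)$ per round in expectation.

The vector $\nu_i$ is independent of the bonuses and estimates in force. Taking expectations in (12) and using (9), (10) and the monotonicity of $\Psi$, we get
$$\tfrac14r_i+2\phi_{j+1}\le\phi_j+\tfrac32\mathbb E\langle w^{\pi_i},y_i\rangle+CH^2(\tau+1/T).$$
Epoch $j$ has $2^j$ rounds, so the terms $2^j\phi_j$ telescope when we sum over all rounds. Since $\phi_{J+1}\ge0$ and $\phi_0\le H\kappa/4$,
$$\sum_ir_i\le6\sum_i\mathbb E\langle w^{\pi_i},y_i\rangle+CH^2(1+T\tau). \tag{13}$$

**Step 6: The bonus collected.** The sum on the right of (13) is the expected total of the $y_i$ along the scouts' trajectories. Fix an arm $k$. It is pulled at most $n_0$ times while unknown.

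A pull at count $U$ collects the bonus $\beta/U\le2\beta\log((U+1)/U)$. The quantity $\log U(k)$ starts at $\log m$ and ends at or below $\log(m+T)$. It drops by at most $\log2$ at each of at most $J$ refreshes. Hence the total for arm $k$ is at most
$$2\beta\big(\log(1+T)+J\log2\big)+3H\kappa n_0\le6\beta\log T+3H\kappa n_0 .$$
Finally, $\beta\le32\rho^2/\sigma+CH^2L$ and $H\kappa n_0\le CH^3L$. Summing over the $K$ arms and substituting into (13) and (8) proves (2). ∎

### A.4 PROOF OF COROLLARY 4.3

If $\sigma\le1/(HL)$ and $\tau\le1/T$, every term of (2) is at most $CH^3SA\log T/\sigma$. This gives the upper bounds.

An exponential population of mean $\sigma'\in[\sigma,1/L]$ is $\sigma$-heterogeneous and has $\tau\le2Ke^{-L}\le1/T$. So it is admissible in the definition of $R_T^*(\sigma)$. For (a) and (b), apply Theorem 4.1(a) with $\sigma'=\sigma$. The logarithm is at least $\frac12\log T$ when $T\ge T_\sigma^2$, and at least $\log2$ when $T\ge T_\sigma$. For (c), apply it with $\sigma'=\sqrt{H^3SA/T}$. ∎

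### A.5 PROOF OF PROPOSITION 4.4

Let $\eta=T^{-1/4}/8$. Consider the two Bernoulli instances with $\mu(1)=3/4$ and $\mu(2)=1/2\pm\eta$. In the minus instance, every pull of arm 2 costs at least $\eta$. If the expected number of such pulls is at least $1/(32\eta^2)$, the regret is at least $T^{1/4}/4$.

Suppose it is smaller. Each pull of arm 2 contributes at most $16\eta^2$ to the KL divergence between the instances. By Pinsker's inequality, the two laws of the history before any episode are within total variation distance $1/2$.

Independently of that history, the event $\nu_t(2)-\nu_t(1)>1/4-\eta/2$ has probability $2\eta^2$. On this event the two instances have different optimal arms, and a mistake costs at least $\eta/2$. The two mistake probabilities sum to at least $1/2$. The two regrets therefore sum to at least $T\eta^3/2=T^{1/4}/1024$. ∎
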